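# Depth Can Restore Double Descent Under Optimal Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally tuned ridge regression does not exhibit double descent on isotropic Gaussian data. We ask whether this survives when the same linear predictor is written as a network with $L$ layers and trained with optimally tuned weight decay. We answer the question in the proportional limit. For isotropic data, the risk is monotonic in the sample size at every signal-to-noise ratio if and only if $L\le 3$, while monotonicity in the model size holds at every depth. For general covariances, sample monotonicity holds if and only if $L\le2$. A three-layer network can learn almost all of the signal from a small sample and none of it from a larger one, whichever weight decay and local minimum are then chosen. The damage is nevertheless bounded: for every covariance and ground truth, more data raises the tuned risk by a factor of at most $L/(2\sqrt{L-1})$. For large $L$, this factor is attained up to an additive $e^{-\sqrt L/5}$.

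## 1 Introduction

Unregularized regression has a peak in test risk near the sample size at which it stops interpolating, so more data can hurt. Nakkiran, Venkat, Kakade and Ma [1] proved that an optimally tuned $\ell_2$ penalty removes this double descent for linear regression with isotropic Gaussian covariates. Their risk is monotonic in the sample size and, for randomly projected features, in the model size. They also observed that tuned weight decay largely removes model-wise double descent in five-layer convolutional networks.

Nonlinearity and depth both separate that theorem from that experiment. Depth can be studied alone: keep the data, the loss, the function class and the $\ell_2$ penalty on the weights, and only write the predictor as a product of $L$ matrices. We ask:

*How deep can a linear network be before optimal weight decay stops removing double descent, and how much of the peak can come back?*

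**Our Contributions.** We answer both parts as the dimension and the sample size grow proportionally.

1. **Sample-wise monotonicity ends at depth three.** In the isotropic model of [1], the tuned risk is monotonic for all signal-to-noise ratios exactly when $L\le3$. As $L\to\infty$, it converges to the unregularized double descent curve, capped at the risk of predicting zero (Theorem 1).
2. **Model-wise monotonicity holds at every depth** in the projection model of [1] (Theorem 2).
3. **One large eigenvalue breaks depth three.** With a spiked covariance, more data can erase everything that the tuned network had learned (Theorem 3).
4. **The peak obeys a sharp universal bound.** For every covariance and ground truth, the tuned network is within a factor
$$c_L:=\frac{L}{2\sqrt{L-1}}$$
of tuned ridge regression. Its risk therefore never rises by more than this factor (Theorem 5). For large $L$, a rise by $c_L-e^{-\sqrt L/5}$ does occur (Theorem 4).

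We add three comments on these results.

**The mechanism.** Every minimizer of the network objective computes a ridge estimator. For $L\ge3$, however, the minimizer jumps as the weight decay varies, and part of the ridge path is skipped. The skipped part moves with the sample size and can swallow the good estimators.

**Asymptotic vs finite.** Our positive results concern the limit, whereas those of [1] hold at every size. Our counterexamples are strict inequalities between limits, so they persist in all large dimensions.

**Global vs local minima.** We study global minimizers. The failure in Theorem 3 holds for all local minimizers too.

### 1.1 Related Works

Patil and Du [2] extended the sample monotonicity of tuned ridge regression to general covariances in the proportional limit. This is our case $L=1$. We rely on the known asymptotics of ridge regression [3, 4], in the form given by Han and Xu [5].

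It is well known that weight decay on $L$ linear layers induces the penalty $\|b\|^{2/L}$ on the predictor; see for example [6]. Closest to our work are Ziyin, Li and Meng [7] and Ziyin and Ueda [8]. They showed that the minimizers have ridge form, and that from three layers on the solution jumps to zero in a first-order phase transition. Such transitions are studied further in [9, 10]. These works describe the training objective as the weight decay varies. We determine what the jumps do to the optimally tuned test risk as the sample and the model grow. Chatterji and Long [11] study the test risk of interpolating deep linear networks.

## 2 Sample Monotonicity in Deep Linear Networks

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $y=\langle x,\beta^*\rangle+\mathcal N(0,\sigma^2)$. The test risk of $b\in\mathbb R^d$ is $\mathrm{Risk}(b)=\mathbb E(\langle x,b\rangle-y)^2$. A network of depth $L$, with any hidden widths, computes $b^\top=W_L\cdots W_1$. Given $n$ samples $(X,\vec y)$ and $\lambda>0$, let $\hat\beta_\lambda$ be the predictor of a global minimizer of
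$$\frac1n\|Xb-\vec y\|^2+\lambda\sum_{i=1}^L\|W_i\|_F^2. \tag{1}$$

A *Gaussian problem* is a sequence of such distributions, indexed by $d$, with the following properties. The eigenvalues $s_i$ of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and $\sigma^2$ has a positive limit. With $v_i$ the eigenvectors, there are finite weak limits
$$\frac1d\sum_i\mathrm{Dirac}_{s_i}\to\mu,\qquad \sigma^2\,\mathrm{Dirac}_0+\sum_i s_i\langle\beta^*,v_i\rangle^2\,\mathrm{Dirac}_{s_i}\to\nu .$$
We let $n/d\to\alpha\in(0,\infty)$ and write $\gamma=1/\alpha$. The tuned risk is
$$\bar R_L(\alpha):=\lim_{d\to\infty}\ \inf_{\lambda>0}\ \mathbb E\,\mathrm{Risk}(\hat\beta_\lambda).$$
We show that the limit exists for isotropic data. In general, $\bar R_L(\alpha)$ denotes any limit point, and our statements hold for every choice.

For isotropic data, we rescale $y$ so that $\|\beta^*\|^2=g$ and $\sigma^2=1-g$, with $g\in(0,1)$. The zero predictor then has risk $1$.

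**Theorem 1.** *Let $\Sigma=I_d$.*

*(a) If $L\le3$, then $\bar R_L(\alpha)$ is nonincreasing in $\alpha$ for every $g$.*

*(b) If $L\ge4$, there are $g$ and $\alpha<\alpha'$ with $\bar R_L(\alpha)<\bar R_L(\alpha')=1$.*

*(c) $\bar R_L(1)=1$ if and only if $L\ge2/(1-g)^2$. For every $\alpha$, as $L\to\infty$, $\bar R_L(\alpha)$ tends to the minimum of $1$ and the limiting risk of ridgeless regression.*

The proof of (b) is perturbative and gives only a small bump. Part (c) gives large ones. Take $\|\beta^*\|=1$ and $\sigma=0.5$, as in Figure 1 of [1]. For $L\ge50$, the tuned risk is at most the ridgeless value $1$ at $n=d/2$, and it equals the null risk $1.25$ at $n=d$.

To prove the theorem, we identify the part of the ridge path that the network can reach. We set this up for general $\Sigma$. Write $b_t=(X^\top X/n+tI)^{-1}X^\top\vec y/n$, with $b_\infty=0$.

**Lemma 1** (cf. [6, 7]). *The predictor $\hat\beta_\lambda$ minimizes $\frac1n\|Xb-\vec y\|^2+L\lambda\|b\|^{2/L}$. It is either zero or equal to $b_t$ with $t=\lambda\|\hat\beta_\lambda\|^{2/L-2}$.*

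*Proof.* We have $\|b\|\le\prod_i\|W_i\|_F$, so $\sum_i\|W_i\|_F^2\ge L\|b\|^{2/L}$ by the AM–GM inequality. Equality is attained using one unit per hidden layer and equal layer norms. The second claim is the stationarity condition. ∎

For $\kappa\in(0,\infty]$, define
$$\ell_\kappa(s)=\frac{s}{s+\kappa},\qquad r_\kappa=1-\ell_\kappa,\qquad \delta(\kappa)=1-\gamma\int\ell_\kappa\,d\mu,\qquad t(\kappa)=\kappa\,\delta(\kappa).$$
Call $\kappa$ *admissible* if $\delta(\kappa)>0$. The admissible values form an interval $(\kappa_{\min},\infty]$, which $t$ maps increasingly onto $(0,\infty]$. On this interval, put
$$A(\kappa,\kappa')=\Big(1-\gamma\int\ell_\kappa\ell_{\kappa'}\,d\mu\Big)^{-1},\qquad B(\kappa,\kappa')=\int r_\kappa r_{\kappa'}\,d\nu,\qquad R=AB .$$
A single argument means $\kappa'=\kappa$. Note that $1\le A(\kappa)\le1/\delta(\kappa)$.

We use the following known limits. They follow from [5, Theorem 2.2], applied to the norms of the error, the residual and the estimator. For fixed $t=t(\kappa)$, in probability,
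$$\mathrm{Risk}(b_t)\to R(\kappa),\qquad \tfrac1n\|Xb_t-\vec y\|^2\to T:=\delta^2R,\qquad \|b_t\|^2\to N:=\int\frac{s\,(d\nu+\gamma R\,d\mu)}{(s+\kappa)^2}. \tag{2}$$
Since $\gamma\int\ell_\kappa r_\kappa\,d\mu=1/A-\delta$, the limiting ridge objective is
$$F:=T+tN=\delta\int r_\kappa\,d\nu=t\int\frac{d\nu}{s+\kappa}. \tag{3}$$
At $\kappa=\infty$ we read $tN=0$.

Let $G_\lambda(\kappa)=T+L\lambda N^{1/L}$. Call $\kappa$ *reachable* if it minimizes some $G_\lambda$, and *extreme* if it is the smallest or largest minimizer of some $G_\lambda$. We count $\kappa=\infty$ as both.

**Lemma 2.** *For every Gaussian problem and every $\alpha$:*

*(a) $N=dF/dt$ is strictly decreasing. Each $G_\lambda$ attains its minimum, and every finite minimizer satisfies $\lambda N^{1/L}=tN$.*

*(b) Every finite admissible $\kappa$ lies between the smallest and largest minimizers of some $G_\lambda$. As $\lambda\to0$, the minimizers tend to $\kappa_{\min}$.*

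*(c)* $\displaystyle\inf_{\kappa\text{ reachable}}R(\kappa)\ \le\ \bar R_L(\alpha)\ \le\ \inf_{\kappa\text{ extreme}}R(\kappa)$.

The proof is in Appendix A.1. For isotropic data we use the parameter $\ell=1/(1+\kappa)\in[0,\min(1,\alpha))$. Then
$$R=\frac{1-2g\ell+g\ell^2}{1-\gamma\ell^2},\qquad F=(1-\gamma\ell)(1-g\ell),\qquad tN=\frac{\ell(1-\ell)(1-\gamma\ell)(g+\gamma-2g\gamma\ell)}{1-\gamma\ell^2}.$$
Reachability is governed by
$$H(\ell):=\frac{1-F}{tN}=\Big(\frac1{1-\gamma\ell}+\frac{\ell}{1-\ell}\Big)\,\frac{g+\gamma-g\gamma\ell}{g+\gamma-2g\gamma\ell}. \tag{4}$$
Both factors are positive and increasing, and $H$ increases strictly from $1$ to $\infty$.

**Lemma 3.** *For isotropic data, $\ell>0$ is reachable if and only if $H(\ell)\ge L-1$. Moreover,*
$$\bar R_L(\alpha)=\min\Big\{1,\ \inf_{H(\ell)\ge L-1}R\Big\}.$$

*Proof.* By Lemma 2(a), a point $\ell>0$ can minimize $G_\lambda$ only for $\lambda=\Lambda(\ell):=tN^{1-1/L}$. For this $\lambda$, its objective value is $F+(L-1)tN$. This is at most $1$, the value at $\ell=0$, exactly when $H\ge L-1$.

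On the interval $\{H\ge L-1\}$, write $\Lambda^L=t(1-F)^{L-1}/H^{L-1}$. The numerator has logarithmic derivative $1-(L-1)/H\ge0$ with respect to $\log t$, and $H$ strictly decreases in $t$. So $\Lambda$ is injective on this interval.

Hence, if $H(\ell)\ge L-1$, the only possible minimizers of $G_{\Lambda(\ell)}$ are $\ell$ and $0$, and $\ell$ is one of them. Every reachable point is thus extreme, and Lemma 2(c) gives the formula. ∎

*Proof of Theorem 1.* **(a)** Put $r=1-\ell$ and $\tau=\alpha t$, so that $\alpha=\ell+\tau\ell/r$. At fixed $\alpha$, the parameter $\tau$ decreases in $\ell$, and $\partial_\ell R$ has the sign of $1-g-g\tau$. Thus $R$ is unimodal, with its minimum at $\tau^*=(1-g)/g$, as in [1].

Now hold $\tau$ fixed, so that increasing $\alpha$ is the same as increasing $\ell$. Put $\xi=\gamma\ell=r/(r+\tau)$, $u=\tau/r$ and $v=1/(g\ell)>1$. Then (4) becomes
$$H=\Big(\frac r\tau+\frac1r\Big)\frac{u+v}{u+v-1}.$$
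We need three facts.

*(i) Every $\tau\le1$ is reachable.* Indeed, $H\ge2/\sqrt\tau\ge2\ge L-1$.

*(ii) For $\tau\ge1$, $H$ is nondecreasing in $\alpha$.* We have
$$r\,\partial_\ell\log H=\frac{u-r}{u+r}-\frac{u-vr/\ell}{(u+v)(u+v-1)}.$$
Since $u,v\ge1$, we have $u-r\ge0$, $u-vr/\ell\le u-r$ and $(u+v)(u+v-1)\ge u+r$. So the expression is nonnegative.

*(iii) For $\tau\ge1$, $R$ is decreasing in $\alpha$ wherever $R\le1$.* We have
$$(1-\xi\ell)\,\partial_\ell R=-2gr+R\Big(\xi-\frac{\ell\tau}{(r+\tau)^2}\Big).$$
The condition $R\le1$ is equivalent to $g\ge\xi/(1+r)$. The inequality $\tau>r^2$ is equivalent to $\tau/(r+\tau)^2>\xi/(1+r)$. So the last bracket is less than $2\xi r/(1+r)\le2gr$, and the derivative is negative.

If $\tau^*\le1$, then (i) shows that $\bar R_L$ is the risk of tuned ridge regression. This is nonincreasing, because raising $\alpha$ lowers $R$ at each $\ell$ and enlarges the admissible range.

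If $\tau^*>1$, then (i) and unimodality let us restrict the infimum in Lemma 3 to $\tau\ge1$. By (ii) and (iii), any such reachable $\tau$ with $R<1$ stays reachable as $\alpha$ grows, and its risk falls.

**(b)** We have $R<1$ exactly when $0<\ell<\ell_0:=2g/(g+\gamma)$. Put $z=g\alpha$. The point $\ell_0$ is admissible if $z<1$ and $2g<1+z$. In that case, Lemma 3 shows that $\bar R_L(\alpha)<1$ if and only if $h(g,z)>L-1$, where
$$h(g,z):=H(\ell_0)=\Big(\frac{1+z}{1+z-2g}+\frac{2z}{1-z}\Big)\frac{(1+z)^2-2gz}{(1+z)^2-4gz}.$$
Let $M=L-1$, and choose $g_0<1/2$ with $h(g_0,0)=1/(1-2g_0)=M$. Then
$$\partial_z\log h(g_0,0)=2-M+1/M.$$
This is negative exactly when $L>2+\sqrt2$.

So for $L\ge4$ there is $z'\in(0,1)$ with $h(g_0,z')<M$. For $g$ slightly above $g_0$, we get $h(g,z')<M<h(g,0)$. Choose $z\in(0,z')$ with $h(g,z)>M$, and take $\alpha=z/g$ and $\alpha'=z'/g$.

**(c)** At $\alpha=1$, the point $\ell_0$ is admissible and $h(g,g)=2/(1-g)^2-1$. This gives the first claim. As $L\to\infty$, the set $\{H\ge L-1\}$ shrinks to the ridgeless end of the path, which gives the second. ∎

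## 3 Model-wise Monotonicity in Deep Linear Networks

In the projection model of [1], $x\sim\mathcal N(0,I_p)$ and $y=\langle x,\theta\rangle+\mathcal N(0,\sigma^2)$. A model of size $d\le p$ sees only $Px$, where $P\in\mathbb R^{d\times p}$ is uniformly random with orthonormal rows. We train the network on these features and average the risk over $P$ as well.

**Theorem 2.** *Fix $\|\theta\|>0$, $\sigma>0$ and the limit of $n/p$. At every depth $L$, the limiting tuned risk is nonincreasing in $\lim d/p\in(0,1]$.*

*Proof.* Normalize $\mathbb Ey^2=1$. Given $P$, the problem is isotropic with signal $\|P\theta\|^2$, which concentrates at $\|\theta\|^2d/p$. So Lemma 3 applies with $g=\eta\gamma$, where $\eta=\|\theta\|^2\lim n/p$ is fixed and $\gamma=\lim d/n$ measures the model size. We obtain
$$1-R=\frac{\gamma\ell\,\big(2\eta-(1+\eta)\ell\big)}{1-\gamma\ell^2},\qquad H=\Big(\frac1{1-\gamma\ell}+\frac\ell{1-\ell}\Big)\frac{1+\eta-\eta\gamma\ell}{1+\eta-2\eta\gamma\ell}.$$

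Let $\gamma<\gamma'$, and let $\ell$ be reachable at $\gamma$ with $R<1$. Both expressions increase with $\gamma$. If $\gamma'\ell<1$, the same $\ell$ is therefore reachable at $\gamma'$ and has smaller risk.

Otherwise $1/\gamma'\le\ell<1$, and $\eta<1$ because $\eta\gamma'<1$. At $\gamma'$, all points just below $1/\gamma'$ are reachable. Their values of $1-R$ tend to $\psi(1/\gamma')$, where
$$\psi(w)=\frac{2\eta-(1+\eta)w}{1-w}=1+\eta-\frac{1-\eta}{1-w}$$
is decreasing. Hence $\psi(1/\gamma')\ge\psi(\ell)$. Finally, $\psi(\ell)$ is at least the original value of $1-R$, since $\gamma\ell<1$. ∎

## 4 Counterexamples to Monotonicity

Both examples in this section take $\sigma=1$ and $\Sigma=\mathrm{diag}(S,1,\dots,1)$. The ground truth lies along the first coordinate, with $S\|\beta^*\|^2=Y$. The zero predictor has risk $1+Y$, and
$$A(\kappa)=\Big(1-\frac{\gamma}{(1+\kappa)^2}\Big)^{-1},\qquad B(\kappa)=1+Yr_\kappa(S)^2 .$$
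For $\gamma>1$ we have $\kappa_{\min}=\gamma-1$. Letting $\lambda\to0$ in Lemma 2 gives, at every depth,
$$\bar R_L(1/\gamma)\le\frac{1+Y\gamma^2/S^2}{1-1/\gamma}. \tag{5}$$
So with a small sample, the network can learn the spike while harmlessly interpolating the noise. With a larger sample, fitting the noise becomes harmful, and we show that the network cannot fit the spike alone.

### 4.1 Complete Forgetting at Depth Three

**Theorem 3.** *For every $\varepsilon>0$ there are $S$, $Y$ and $\alpha<\alpha'$ such that, for all $L\ge3$,*
$$\bar R_L(\alpha)\le1+\varepsilon Y\qquad\text{and}\qquad \bar R_L(\alpha')=1+Y .$$
*Moreover, at $\alpha'$ the following holds with probability tending to one. For all $\lambda>0$, every local minimizer of (1) with $b\neq0$ has larger test risk than the zero predictor.*

The key is that no local minimizer is a heavily regularized ridge estimator. Let $K=XX^\top/n$.

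**Lemma 4.** *If $L\ge3$, every local minimizer of (1) with $b\ne0$ has $b=b_t$ for some $0<t\le3\,\vec y^\top K^2\vec y/\vec y^\top K\vec y$.*

*Proof.* Let $v=(W_L\cdots W_2)^\top$ and $w=X^\top(\vec y-Xb)/n$. Stationarity in $W_1$ gives $W_1=vw^\top/\lambda$. Hence $w=tb$ with $t=\lambda/\|v\|^2$, which means $b=b_t$.

Multiply every layer by $a^{1/L}$. The objective becomes $\|aXb-\vec y\|^2/n+a^{2/L}\Omega$, where $\Omega$ is the current penalty. At $a=1$, the first-order condition gives $\Omega=Lt\|b\|^2$. The second-order condition then gives
$$\|Xb\|^2/n\ \ge\ (1-2/L)\,t\|b\|^2\ \ge\ t\|b\|^2/3 .$$
Finally, $b_t$ is obtained from $X^\top\vec y$ by applying a positive decreasing function of $X^\top X/n$. Its Rayleigh quotient is therefore at most that of $X^\top\vec y$, which is $\vec y^\top K^2\vec y/\vec y^\top K\vec y$. ∎

*Proof of Theorem 3.* Let $Y<1/600$, and set
$$\gamma'=\frac1{600Y},\qquad S=\frac{\gamma'}{\sqrt Y},\qquad \gamma=Y^{-5/4}>\gamma' .$$
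By (5), $\bar R_L(1/\gamma)\le1+O(Y^{5/4})$. This is the first claim once $Y$ is small.

Now work at $\alpha'=1/\gamma'$. The minimum ridge objective equals $t\,\vec y^\top(K+tI)^{-1}\vec y/n$. By (3), $\vec y^\top(K+tI)^{-1}\vec y/n$ therefore tends to $\int(s+\kappa)^{-1}d\nu$. Since $\|K\|$ stays bounded, convergence of these Stieltjes transforms implies convergence of moments. Expanding $\kappa=t+\gamma'-\gamma'/t+O(t^{-2})$ gives
$$\tfrac1n\vec y^\top K\vec y\to\gamma'+Y(S+\gamma')>\gamma',$$
$$\tfrac1n\vec y^\top K^2\vec y\to\gamma'^2+Y(S+\gamma')^2+(1+Y)\gamma'<7\gamma'^2 .$$

By Lemma 4, with probability tending to one, every nonzero local minimizer has $t\le21\gamma'$. Then $\kappa\le t+\gamma'\le22\gamma'$, and
$$R(\kappa)\ge A(\kappa)\ge1+\frac{\gamma'}{(23\gamma')^2}=1+\frac{600}{529}\,Y .$$
As $\alpha'\neq1$, the risk in (2) converges uniformly over $t>0$ (Appendix A.1). This proves the claim about local minimizers. It also gives $\bar R_L(\alpha')\ge1+Y$, and $\kappa=\infty$ gives equality. ∎

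### 4.2 A Peak of Height $\sqrt L/2$

Theorem 3 multiplies the excess risk by an arbitrary factor, but its signal is weak. At larger depth, the total risk also rises substantially.

**Theorem 4.** *For all sufficiently large $L$, there are $S$, $Y$ and $\alpha<\alpha'$ with*
$$\bar R_L(\alpha')\ \ge\ \big(c_L-e^{-\sqrt L/5}\big)\,\bar R_L(\alpha).$$

*Proof.* See Appendix A.2. ∎

## 5 Approximate Monotonicity with General Covariates

No Gaussian problem is much worse than the last example.

**Theorem 5.** *For every Gaussian problem, every $L\ge2$ and all $\alpha\le\alpha'$,*
$$\bar R_1(\alpha)\le\bar R_L(\alpha)\le c_L\,\bar R_1(\alpha)\qquad\text{and}\qquad \bar R_L(\alpha')\le c_L\,\bar R_L(\alpha).$$

Since $c_2=1$, two-layer networks are sample-monotonic for every covariance. By Theorem 3, no greater depth has this property. For reference, $c_3\approx1.06$, $c_5=5/4$ and $c_{10}=5/3$.

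For admissible $\kappa_1<\kappa_0$, write $R_{ij}=R(\kappa_i,\kappa_j)$, and likewise $A_{ij}$ and $B_{ij}$. Define
$$\rho=\frac{R_{01}}{\sqrt{R_{00}R_{11}}}.$$
One can think of $\rho$ as the correlation between the test residuals of the two ridge estimators. We show that the two ends of a jump are well correlated, and that the risk cannot dip far between well-correlated points.

**Lemma 5.** *If $\kappa_1<\kappa_0$ both minimize $G_\lambda$, then $\rho\ge1/c_L$.*

**Lemma 6.** *If $\kappa_1<\kappa<\kappa_0$ are admissible, then $R(\kappa)\ge\rho\min(R_{00},R_{11})$.*

*Proof of Lemma 5.* For finite $\kappa_0$, the definitions and (3) give
$$t_0-t_1=\frac{\kappa_0-\kappa_1}{A_{01}},\qquad \frac{F_1}{t_1}-\frac{F_0}{t_0}=\frac{\kappa_0-\kappa_1}{\kappa_0\kappa_1}B_{01}.$$
Dividing the second identity by the first yields
$$\delta_0\delta_1R_{01}=\frac{F_1-(t_1/t_0)F_0}{1-t_1/t_0}. \tag{6}$$
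This extends to $\kappa_0=\infty$ by continuity. It is the two-point form of the generalized cross-validation identity $T=\delta^2R$.

Let $a=\lambda N_1^{1/L}$ and $w=(N_0/N_1)^{1/L}\in[0,1)$. Lemma 2(a) gives
$$t_1N_1=a,\qquad t_0N_0=wa,\qquad t_1/t_0=w^{L-1}.$$
Equality of the two objective values gives $T_0-T_1=L(1-w)a>0$. Substituting $F=T+tN$ into (6), we find
$$\delta_0\delta_1R_{01}=T_1+\omega(T_0-T_1),\qquad \omega=\frac1L\sum_{j=0}^{L-1}\frac{w^j-w^{L-1}}{1-w^{L-1}}\ \ge\ \frac1L .$$
By the AM–GM inequality,
$$\delta_0\delta_1R_{01}\ \ge\ \frac{T_0+(L-1)T_1}{L}\ \ge\ \frac{\sqrt{T_0T_1}}{c_L}=\frac{\delta_0\delta_1\sqrt{R_{00}R_{11}}}{c_L}.\qquad∎$$

*Proof of Lemma 6.* By continuity, assume $\kappa_0<\infty$. The kernels $A$ and $B$ have positive entries and are positive semidefinite. For $A$, this follows from the geometric series and the Schur product theorem. Factor $\rho=\rho_A\rho_B$, where $\rho_A=A_{01}/\sqrt{A_{00}A_{11}}$ and $\rho_B=B_{01}/\sqrt{B_{00}B_{11}}$. We interpolate between $\kappa_1$ and $\kappa_0$ in two ways.

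*Interpolation in $1/\kappa$.* Choose positive weights with $a_0+a_1=1$ and $1/\kappa=a_0/\kappa_0+a_1/\kappa_1$. Since $1/r_\kappa=1+s/\kappa$, we have
$$r_{\kappa_0}r_{\kappa_1}=r_\kappa\,(a_0r_{\kappa_1}+a_1r_{\kappa_0}).$$
The Cauchy–Schwarz inequality gives
$$B_{01}^2\le B(\kappa)\,\big(a_0^2B_{11}+2a_0a_1B_{01}+a_1^2B_{00}\big). \tag{7}$$
For admissible $\kappa'$,
$$\frac1{A(\kappa,\kappa')}=\delta(\kappa')+\gamma\int\frac{\ell_{\kappa'}(s)}{1+s/\kappa}\,d\mu .$$
Because $\delta(\kappa')>0$, this exhibits $A(\kappa,\kappa')$ as a weighted harmonic mean of positive affine functions of $1/\kappa$. It is therefore concave in $1/\kappa$. Applying concavity in each argument gives
$$A(\kappa)\ge a_0^2A_{00}+2a_0a_1A_{01}+a_1^2A_{11}. \tag{8}$$
A ratio of sums of positive terms is at least the smallest termwise ratio. So (7) and (8) imply
$$R(\kappa)\ge B_{01}^2\min\Big\{\frac{A_{00}}{B_{11}},\frac{A_{01}}{B_{01}},\frac{A_{11}}{B_{00}}\Big\}=\min\{\rho_B^2R_{00},\ R_{01},\ \rho_B^2R_{11}\}. \tag{9}$$

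*Interpolation in $\kappa$.* Now choose the weights so that $\kappa=a_0\kappa_0+a_1\kappa_1$. Since $r_\kappa$ is concave in $\kappa$, (8) holds with $B$ in place of $A$.

Since $1/\ell_\kappa=1+\kappa/s$, we also have $\ell_{\kappa_0}\ell_{\kappa_1}=\ell_\kappa(a_0\ell_{\kappa_1}+a_1\ell_{\kappa_0})$. Convexity of $D\mapsto1/(1-D)$ then gives
$$A_{01}\le a_0A(\kappa,\kappa_1)+a_1A(\kappa,\kappa_0).$$
By Cauchy–Schwarz for the kernel $A$, (7) holds with $A$ in place of $B$. Hence (9) also holds with $\rho_A$ in place of $\rho_B$.

Use the version of (9) with the larger of $\rho_A$ and $\rho_B$. Its square is at least $\rho$, and $R_{01}\ge\rho\min(R_{00},R_{11})$. ∎

*Proof of Theorem 5.* For $L=1$, the unique minimizer of $G_\lambda$ has $t=\lambda$. By Lemma 2(c), $\bar R_1(\alpha)$ is therefore the infimum of $R$ over all admissible $\kappa$, and $\bar R_1\le\bar R_L$.

Fix a finite admissible $\kappa$. If it is extreme, then $\bar R_L(\alpha)\le R(\kappa)$. Otherwise, by Lemma 2(b), it lies strictly between the extreme minimizers $\kappa_1<\kappa_0$ of some $G_\lambda$. Lemmas 5 and 6 then give
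$$\bar R_L(\alpha)\le\min(R_{00},R_{11})\le R(\kappa)/\rho\le c_LR(\kappa).$$
Taking the infimum over $\kappa$ proves $\bar R_L\le c_L\bar R_1$.

Raising $\alpha$ lowers $A(\kappa)$, leaves $B(\kappa)$ unchanged and enlarges the admissible interval. So $\bar R_1$ is nonincreasing, as shown in [2]. Thus
$$\bar R_L(\alpha')\le c_L\bar R_1(\alpha')\le c_L\bar R_1(\alpha)\le c_L\bar R_L(\alpha).\qquad∎$$

## 6 Discussion and Conclusion

Whether optimal $\ell_2$ regularization removes double descent depends on the parametrization, even for linear functions of Gaussian data. Sample monotonicity holds up to two layers in general and up to three for isotropic data. Beyond that, the worst peak grows like $\sqrt L/2$. Model-wise monotonicity survives in the projection model, so observing it in a deep model does not imply sample-wise monotonicity.

The failure has a simple repair. By the proof of Lemma 1, the penalty $(\sum_i\|W_i\|_F^2)^L$ induces $L^L\|b\|^2$. Its global minimizers trace out the whole ridge path, so the guarantees for ridge regression then hold at every depth.

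**Open Questions.** First, are two-layer networks, and three-layer networks on isotropic data, monotonic at every finite $n$ and $d$? Second, what is the exact worst-case peak at a fixed small depth? Third, does a bound like Theorem 5 hold with several outputs, where the induced penalty is a Schatten quasi-norm and the minimizers leave the ridge path?

## A Appendix

### A.1 Proof of Lemma 2

We index the path by $t\in(0,\infty]$.

**(a)** Optimality of $b_t$ and (2) give $F(t)\le T(t')+tN(t')$, with equality at $t'=t$. Since $N$ is continuous, $F$ is concave with $F'=N$. The function $N$ is nonincreasing, analytic and positive, and it tends to $0$ at infinity. So it is strictly decreasing.

As a function of $N$, the training error $T$ has derivative $-t$. Hence $T$ is strictly increasing in $t$, and
$$\frac{dG_\lambda}{dN}=\frac{\lambda N^{1/L}-tN}{N}.$$
This gives the first-order condition. As $t\to0$, we have $tN\le F(t)-F(0+)\to0$, so $G_\lambda$ decreases in $t$ near $0$. Its minimum is therefore attained in some $[t_0,\infty]$. The value $t_0>0$ can be chosen uniformly for $\lambda$ bounded away from zero.

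**(b)** If $\lambda<\lambda'$, adding the two optimality inequalities shows that every minimizer of $G_\lambda$ is at most every minimizer of $G_{\lambda'}$. Limits of minimizers are minimizers. It follows that the minimizer is unique for all but countably many $\lambda$, and that every extreme point is a limit of unique minimizers.

As $\lambda\to0$, the minimizers tend to $t=0$, because $T$ is strictly increasing. As $\lambda\to\infty$, they tend to $\infty$, because $L\lambda N^{1/L}\le T(\infty)$. Given $\kappa$, take the supremum of those $\lambda$ having a minimizer at most $\kappa$. At this value there is a minimizer at most $\kappa$ and a minimizer at least $\kappa$.

**(c)** All three limits in (2) are uniform on $[t_0,\infty]$ for each $t_0>0$. This is because $b_t$ is Lipschitz in $1/t$ with constant $\|X^\top\vec y\|/n$, which is bounded in probability.

If $\alpha\ne1$, the nonzero eigenvalues of $X^\top X/n$ stay bounded away from zero, by the standard bound on the smallest singular value of a Gaussian matrix. Then $b_t$ is also uniformly Lipschitz in $t$, and the convergence is uniform on $(0,\infty]$.

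Write $\hat\beta_\lambda=b_{\hat t}$. Comparing with $b=0$ in Lemma 1 gives
$$\|\hat\beta_\lambda\|^{2/L}\le\frac{\|\vec y\|^2}{nL\lambda},\qquad \hat t\ge\lambda\Big(\frac{\|\vec y\|^2}{nL\lambda}\Big)^{1-L}. \tag{10}$$
Thus, if $\lambda_d\to\lambda\in(0,\infty)$, then $\hat t$ approaches the set of minimizers of $G_\lambda$ in probability. By (10), the risks are uniformly integrable. When the minimizer $\kappa$ is unique, the expected risk therefore tends to $R(\kappa)$. Extreme points are limits of such $\kappa$, which proves the upper bound.

For the lower bound, take nearly optimal $\lambda_d$ and pass to a subsequence with $\lambda_d\to\lambda\in[0,\infty]$.

- If $0<\lambda<\infty$, the previous paragraph applies.
- If $\lambda=\infty$, then $\hat\beta_{\lambda_d}\to0$ by (10), and the risk tends to $R(\infty)$.
- If $\lambda=0$, then $\hat t\to0$, because $T$ is strictly increasing. For $\alpha\ne1$, the risk tends to $R(\kappa_{\min}+)$, which by (b) is a limit of risks of reachable points. For $\alpha=1$, we have $A\to\infty$ as $\kappa\to0$ while $B\ge\nu(\{0\})>0$, so $N\to\infty$. Then $\|b_{\hat t}\|$ diverges, and so does the risk.

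Fatou's lemma completes the proof. The same argument covers the projection model, by conditioning on $P$, since the law of $\vec y$ in (10) does not depend on $P$. ∎

### A.2 Proof of Theorem 4

Write $c=c_L$ and $q=\sqrt{L-1}$. Take
$$Y=c-1,\qquad S=e^{\sqrt L/3},\qquad \gamma=S^{2/3},\qquad \gamma'=\frac L{L-1}.$$
By (5), $\bar R_L(1/\gamma)\le1+O(\sqrt L\,e^{-2\sqrt L/9})$. Since $2/9>1/5$, it suffices to prove $\bar R_L(1/\gamma')\ge c$.

Work at $\gamma'$ and use the parameter $\xi=1-\delta=\gamma'/(1+\kappa)\in[0,1)$. Abbreviate $\ell=\ell_\kappa(S)$ and $r=1-\ell$. Then
$$A=\frac1{1-\xi^2/\gamma'},\qquad B=1+Yr^2,\qquad F=\delta(1+Yr),\qquad N=\frac{Y\ell^2}{S}+B(A-1).$$
At $\xi=0$ we have $R=T=c$. At $\xi_1=1-1/q$ we have $A=c$, so $R\ge c$ for all $\xi\ge\xi_1$. By Lemma 2(c), it remains to show that no $\xi\in(0,\xi_1)$ is reachable.

**Case 1: $1/4\le\xi<\xi_1$.** A reachable point has objective value $T+LtN=LF-(L-1)\delta^2AB$, and this must be at most $c$. Since $\delta A\le1$, the terms containing $Y$ have nonnegative sum. Dropping them and dividing by $A$, we get
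$$Q(\xi):=\big(L(1-\xi)-c\big)(1-\xi^2/\gamma')-(L-1)(1-\xi)^2\le0 .$$
The cubic $Q$ has positive leading coefficient, and
$$Q(0)<0,\qquad Q(1/4)=9L/64-O(\sqrt L)>0,\qquad Q(\xi_1)=0,\qquad Q(1)<0 .$$
Its three roots are therefore one in $(0,1/4)$, the point $\xi_1$, and one above $1$. So $Q>0$ on $[1/4,\xi_1)$, a contradiction.

**Case 2: $0<\xi<1/4$.** Suppose $\xi$ minimizes $G_\lambda$. Let $T_1$ and $N_1>N$ be the values at $\xi_1$. Comparison with $\xi=0$ gives $L\lambda N^{1/L}\le c-T$. Comparison with $\xi_1$ then gives
$$c-T_1\le c-T+L\lambda\big(N_1^{1/L}-N^{1/L}\big)\le(c-T)(N_1/N)^{1/L}. \tag{11}$$

Since $B\le c$, we have $N_1\le c^2$ and, for large $L$, $T_1\le c^2/q^2\le1/3$. On the other side, $T\ge\delta^2\ge9/16$ and $N\ge Y\ell^2/S$. Also $B\ge cr^2$ and $\xi\le2\ell$, so
$$c-T\le c(1-\delta^2r^2)\le2c(\xi+\ell)\le6c\ell .$$
Raising (11) to the power $L$ now yields
$$(c-\tfrac13)^L\le(c-\tfrac9{16})^{L-2}\cdot\frac{36c^4S}{Y}.$$
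Take logarithms and use $L/c=2q$. This gives $\big(\tfrac{11}{24}+o(1)\big)\sqrt L\le\tfrac13\sqrt L+O(\log L)$, which is false for large $L$. ∎
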